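# Reachability in Parametric Interval Markov Chains with Few Parameters: Approximation Schemes and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Parametric Interval Markov Chain (pIMC), each transition probability lies in an interval whose endpoints are rational functions of parameters. We study the set of *all* parameter values that meet a reachability requirement, when the number of parameters is fixed. For pIMCs of at most logarithmic out-degree, we compute, in time polynomial in the input and $1/\varepsilon$, a list of parametric Markov chains that attains the optimal reachability probability within a factor $1+\varepsilon$ at every consistent valuation. Transition probabilities may be arbitrarily small or vanish. The same theorem gives a fully polynomial approximation scheme for parametric Markov decision processes with a fixed number of parameters and any out-degree. For pIMCs of any out-degree, we obtain such a list if the intervals may be violated by a factor $1+O(\varepsilon)$. Some restriction of this kind is necessary: with one parameter and unrestricted out-degree, consistency is NP-complete, approximating the best reachability probability is NP-hard, and the solutions can require a formula of exponential size.

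## 1 Introduction

The transition probabilities of a Markov chain (MC) are seldom known exactly. Interval Markov chains (IMCs) [17] give a range for each of them. Parametric Markov chains (pMCs) express them as functions of shared unknowns, and parametric Markov decision processes (pMDPs) add nondeterministic choice. Parametric interval Markov chains (pIMCs) [10, 11] have intervals with parametric endpoints and contain all these models.

Bart, Delahaye, Lime, Monfroy and Truchet [2] proved that the two usual semantics of pIMCs agree on reachability. They encoded consistency, qualitative reachability and quantitative reachability as constraint problems of linear size. Solving an encoding yields one valuation of the parameters. They left open how to compute and represent the set of all solutions.

When the number $k$ of parameters is unbounded, the existence of one solution is already complete for the existential theory of the reals, even for pMCs [18]. We therefore fix $k$. The reachability function of a pMC is then computable in polynomial time [15]. A pMDP or a pIMC, however, combines exponentially many pMCs. For pMDPs, the existence of a solution is known to be in NP [18]. Existing methods refine boxes of parameter values [13, 21] or give statistical guarantees [8], and we know of no polynomial-time approximation that holds on the whole parameter space. For pIMCs, the known descriptions of the consistent valuations alone can be exponentially large [11, 20].

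Our bounds depend on the size $N$ of the pIMC and on its *width* $w$, the largest number of distinct sums of interval endpoints at one state. Out-degree $d$ gives $w\le 2^d$, and pMDPs have linear width. There are three contributions.

First, in time $(w/\varepsilon)^{O(k)}N^{O(k^2)}$ we compute a list of pMCs that contains a nearly optimal implementation for every consistent valuation (Theorem 2). The error is relative, both for the reachability probability and for its complement. This gives inner and outer descriptions of the set of all solutions, for all thresholds at once. For pMDPs with $k$ fixed, it gives a fully polynomial approximation scheme.

Second, we remove the dependence on $w$ when implementations may violate the intervals by a factor $1+O(\varepsilon)$ (Theorem 3).

Third, we show that the dependence on the out-degree is unavoidable if the intervals must be respected (Theorems 1 and 4). The list may need $2^{k(d-2)}$ members. With one parameter, consistency is NP-complete, and pIMCs describe reachability functions exponentially more succinctly than pMDPs, even up to a constant error.

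The algorithm uses several known ideas. The corners of an IMC come from [22]. The stability of reachability under relative perturbations follows from the forest formula [12]. It appears in [6, 24], and Chonev [9] combined it with a grid to obtain an NP bound when nonzero probabilities are bounded from below. Geometric grids are standard in multi-objective and parametric optimisation [14, 19].

The obstacle here is that a geometric grid is infinite near valuations where a probability vanishes. We show that the pMCs found on a finite part of the grid are nearly optimal everywhere. Proofs are given in the Appendix.

## 2 Background

**Polynomials.** Coefficients are written in binary and exponents in unary. A *formula* is a Boolean combination of polynomial equations and inequalities, without quantifiers. A *sign condition* on a set $F$ of polynomials assigns $-$, $0$ or $+$ to each member. It is *realisable* if these signs occur together at some real point.

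**Fact 1** ([3, Chs. 11, 13], [4]). *Let $F$ consist of $M\ge2$ integer polynomials in $k$ variables, of degree at most $D\ge2$, with coefficients of at most $b$ bits.*

- (a) *The realisable sign conditions on $F$ can be listed in time $(MD)^{O(k)}b^{O(1)}$.*
- (b) *Each is realised at a point of norm at most $2^{(b+\log M)D^{O(k)}}$.*
- (c) *For prenex formulas with a fixed total number of variables, quantifier elimination over the reals takes polynomial time.*

**Reachability.** Consider an MC with states $S$, initial state $s_0$ and target set $T$. Let its transition probabilities be $a_{st}/\sum_{t'}a_{st'}$, for weights $a_{st}\ge0$. Let $E$ be the set of states outside $T$ from which $T$ is reachable. A *forest* is a map $\pi:E\to S$ whose iteration leads every state out of $E$. Its weight is $\prod_{s\in E}a_{s\pi(s)}$.

**Fact 2** ([12, Ch. 6, §3], [5]). *Suppose $s_0\in E$. Let $A$ be the total weight of the forests that lead $s_0$ into $T$, and $B$ that of the other forests. Then $A+B>0$ and $\mathbb P(\Diamond T)=A/(A+B)$.*

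**Precision.** Throughout, $1/\varepsilon$ is an integer at least $2$. The *odds* of $x\in[0,1]$ are $\operatorname{odds}(x)=x/(1-x)\in[0,\infty]$. Two probabilities $y\le x$ are *$\varepsilon$-close* if $\operatorname{odds}(x)\le(1+\varepsilon)\operatorname{odds}(y)$. This is equivalent to $x-y\le\varepsilon y(1-x)$, and it implies
$$x\le(1+\varepsilon)y,\qquad 1-y\le(1+\varepsilon)(1-x),\qquad x-y\le\varepsilon/4 .$$
The probabilities $0$ and $1$ are $\varepsilon$-close only to themselves.

## 3 Markov Chain Abstractions

### 3.1 Existing Models

**Definition 1 (pIMC [2, 11]).** A pIMC consists of a set $S$ of $n$ states, an initial state $s_0$, parameters $y_1,\dots,y_k$ with $k\ge1$, and an interval $[\ell_{st},u_{st}]$ for each pair of states. The endpoints are quotients of integer polynomials in the parameters. Missing transitions have the interval $[0,0]$.

We write $N$ for the length of the encoding and fix a target set $T\subseteq S$. A *valuation* is a point $v\in[0,1]^k$ at which no denominator vanishes. It turns the pIMC into an IMC, in which an interval is empty unless $0\le\ell_{st}(v)\le u_{st}(v)\le1$.

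An *implementation* of this IMC is an MC on $S$, starting in $s_0$, in which all transition probabilities of reachable states lie in their intervals. The valuation is *consistent* if an implementation exists. Let $\mathrm{Cons}$ be the set of consistent valuations. For $v\in\mathrm{Cons}$, let $R^+(v)$ and $R^-(v)$ be the largest and smallest values of $\mathbb P(\Diamond T)$ over the implementations.

This is the *once-and-for-all* semantics. The *at-every-step* semantics admits more implementations, but the reachability probability of each lies between those of two once-and-for-all implementations [2, Sect. 5.1]. Hence $\mathrm{Cons}$, $R^+$ and $R^-$ are the same under both.

The synthesis problems ask for the sets
$$\mathrm{Sol}(\lambda)=\{v\in\mathrm{Cons}: R(v)\sim\lambda\},\qquad R\in\{R^+,R^-\},\quad {\sim}\in\{<,\le,\ge,>\}.$$
These cover both "some implementation meets the bound" and "every implementation meets the bound".

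A pMC is a pIMC with point intervals. A pMDP becomes a pIMC by giving each state $s$ a $[0,1]$ transition to a new state for each action of $s$. That new state carries the probabilities of the action as point intervals. At every valuation that makes the pMDP an MDP, $R^+$ and $R^-$ are its optimal reachability probabilities.

**Example 1.** Let $s_0$ have $[0,1]$ transitions to $s_1$ and $s_2$. State $s_1$ moves to the target with probability $y_1^2/2$, to a sink with probability $y_2/2$, and otherwise stays. State $s_2$ does the same with target and sink exchanged. Away from the origin,
$$R^+=\frac{\max(y_1^2,y_2)}{y_1^2+y_2}.$$
This function takes every value of $[1/2,1]$ in every neighbourhood of the origin, so no uniform grid approximates it. Two pMCs nevertheless describe it exactly.

### 3.2 From pIMCs to pMCs

Let $Q$ be the square of the product of all denominators, so that $Q>0$ at valuations. Write $\ell_{st}=L_{st}/Q$ and $u_{st}=U_{st}/Q$. These integer polynomials have degree at most $3N$. Their *norm*, the sum of the absolute values of their coefficients, is $2^{O(N)}$.

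**Definition 2 (Width).** Let $G_s$ be the set of polynomials $\sum_{t\in S}e_t$ with $e_t\in\{L_{st},U_{st}\}$. The *width* is $w=\max_s|G_s|$.

The width is polynomial in $N$ in each of the following cases.

- The out-degree $d$ is $O(\log N)$, since $w\le2^d$.
- The pIMC comes from a pMDP, since then $w\le n+1$.
- The number $k$ is fixed, and all endpoints are affine with coefficients in $\frac1M\mathbb Z\cap[-1,1]$ for some $M=N^{O(1)}$. Then $w\le(2nM+1)^{k+1}$.

**Definition 3 (Selection).** A *selection* $\sigma$ consists of a set $X\subseteq S$ containing $s_0$ and polynomials $c_{st}$ for $s\in X$, $t\in S$, called its *entries*. For $0\le\eta<1$, it is *$\eta$-valid* at $v$ if the following hold at $v$ for all $s\in X$:

1. $0\le L_{st}\le c_{st}\le U_{st}\le Q$ for all $t$;
2. $c_{st}=0$ for $t\notin X$;
3. $\left|\sum_t c_{st}-Q\right|\le\eta Q$.

We say *valid* for $0$-valid. In a *corner selection*, each row satisfies $\sum_tc_{st}=Q$ identically, and $c_{st}\in\{L_{st},U_{st}\}$ for all $t$ but at most one.

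A selection defines a pMC with probabilities $c_{st}/\sum_{t'}c_{st'}$, in which states outside $X$ are absorbing. We write $R_\sigma$ for its reachability probability. Where $\sigma$ is valid, this pMC is an implementation. The *support* of $\sigma$ at $v$ is the set of pairs $(s,t)$ with $c_{st}(v)>0$.

To avoid irrational valuations, we linearise. A *pseudo-valuation* is a linear map $\varphi$ from the polynomials of degree at most $3N$ to $\mathbb R$, with $\varphi(1)=1$ and $\varphi(Q)>0$. Evaluation at a valuation is an example. Each $\varphi$ defines an IMC with endpoints $\varphi(L_{st})/\varphi(Q)$ and $\varphi(U_{st})/\varphi(Q)$, and all the notions above extend to it.

**Lemma 1.** *If $\varphi$ is consistent, then $R^+(\varphi)$ and $R^-(\varphi)$ are attained by corner selections valid at $\varphi$. For rational $\varphi$, consistency can be decided and such selections computed in polynomial time.*

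**Lemma 2.** *Let the entries of $\sigma$ be integer polynomials of degree at most $3N$ and norm at most $2^b$, and fix a support. In time $N^{O(k)}b^{O(1)}$ one can compute integer polynomials $A,B$ of degree $O(N^2)$, with coefficients of $O(N(b+\log N))$ bits, such that*
$$A,B\ge0,\qquad A+B>0,\qquad R_\sigma=A/(A+B)$$
*at every valuation where $\sigma$ has that support and is $\eta$-valid for some $\eta<1$.*

## 4 Qualitative Properties

### 4.1 Small Width

For fixed $k$ and polynomial width, all solutions of the qualitative problems can be computed exactly in polynomial time.

**Proposition 1.** *In time $(wN)^{O(k)}$ one can compute formulas defining $\mathrm{Cons}$ and its subsets where $R^+=0$, $R^+=1$, $R^-=0$ and $R^-=1$.*

### 4.2 Unrestricted Width

A state whose lower endpoints are all zero can be implemented exactly when the upper endpoints towards its implementable successors add up to at least $1$. It therefore acts as a threshold gate. We use such gates to read the ternary digits of one parameter $p$. Storing bits in a Cantor set in this way is familiar from neural networks [23].

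Let $\psi$ be a CNF over $x_1,\dots,x_m$ with $r$ clauses of at most three literals. By repeating clauses, assume that $r$ is a power of two. The pIMC $\mathcal P_\psi$ has two absorbing states $a,a'$ and a state for each literal, with the following transitions.

| from | to $a$ | to $a'$ | for each $i<j$ |
|---|---|---|---|
| $x_j$ | $[0,p]$ | $[0,3^{-j}]$ | $[0,2\cdot3^{-i}]$ to $\neg x_i$ |
| $\neg x_j$ | $[0,1-p]$ | $[0,3^{-j}]$ | $[0,2\cdot3^{-i}]$ to $x_i$ |

Each clause is a state with $[0,1]$ transitions to its literals. The clause states are the leaves of a complete binary tree with transitions $[\frac12,\frac12]$, whose root is $s_0$. For $\beta\in\{0,1\}^m$, put $p_\beta=\sum_i2\beta_i3^{-i}$.

**Lemma 3.** *There is a map $\operatorname{dec}:[0,1]\to\{0,1\}^m$ with $\operatorname{dec}(p_\beta)=\beta$ and the following properties. If $\beta$ satisfies $\psi$, then $p_\beta$ is consistent. If $p$ is consistent, then $\operatorname{dec}(p)$ satisfies $\psi$.*

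The Exponential Time Hypothesis (ETH) [16] says that, for some $c>0$, 3-SAT with $m$ variables cannot be solved in time $O(2^{cm})$.

**Theorem 1.**

- (a) *For each fixed $k\ge1$ and unrestricted out-degree, the following are NP-complete: whether some valuation has an implementation, whether some valuation has one with $\mathbb P(\Diamond T)>0$, and whether some valuation has one meeting a given rational bound on $\mathbb P(\Diamond T)$. Hardness holds with endpoints that are constants, $p$ or $1-p$.*
- (b) *Under ETH, there is $c>0$ such that, for no fixed $k$, consistency at out-degree $d$ is decidable in time $2^{ckd}N^{O(1)}$.*
- (c) *There are one-parameter pIMCs of size $m^{O(1)}$ for which every formula defining $\mathrm{Cons}$ has size $2^{\Omega(m)}$.*

By (b), the factor $w^{O(k)}$ in Proposition 1 is optimal under ETH, up to the constant in the exponent. By (c), the auxiliary variables of the linear-size encodings of [2] cannot be eliminated without an exponential blow-up.

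## 5 Quantitative Properties

### 5.1 Approximation by pMCs

**Theorem 2.** *Given a pIMC of size $N$ and width $w$ with $k$ parameters, one can compute lists $\Sigma^+,\Sigma^-$ of corner selections in time*
$$(w/\varepsilon)^{O(k)}N^{O(k^2)}$$
*with the following property. For every $v\in\mathrm{Cons}$, some $\tau\in\Sigma^+$ is valid at $v$ and has $R_\tau(v)$ $\varepsilon$-close to $R^+(v)$. The same holds for $\Sigma^-$ and $R^-$.*

For a pMDP with $k$ fixed, this is a polynomially long list of memoryless deterministic schedulers that contains a nearly optimal one for every instance.

The algorithm divides the parameter space into cells on which every possible entry of a corner selection is almost constant in relative terms. It solves one IMC per cell. This handles the valuations at which all positive entries are at least $2^{-K}$, for a suitable $K$.

For the other valuations, observe that "$\tau$ is nearly as good as $\sigma$" is a polynomial inequality whose degree and coefficients are bounded independently of $K$. There are exponentially many such inequalities, but Fact 1(b) depends only logarithmically on their number. So every valuation satisfies exactly the same inequalities as some valuation that the algorithm has handled.

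### 5.2 The Set of All Solutions

**Corollary 1.** *Within the time bound of Theorem 2, for each synthesis problem, one can compute two formulas in $(v,\lambda)$ that define sets with*
$$\mathrm{In}(\lambda)\subseteq\mathrm{Sol}(\lambda)\subseteq\mathrm{Out}(\lambda)\subseteq\mathrm{Cons}\qquad\text{for all }\lambda\in[0,1].$$
*If $v\in\mathrm{Out}(\lambda)\setminus\mathrm{In}(\lambda)$, then $R(v)$ is $\varepsilon$-close to $\lambda$. The volume of this undecided set, averaged over $\lambda\in[0,1]$, is at most $\varepsilon/4$.*

**Corollary 2.** *Fix $k$. Let $R\in\{R^+,R^-\}$, and let a formula $\Phi$ define a region that meets $\mathrm{Cons}$. In time polynomial in $N$, $w$, $|\Phi|$ and $1/\varepsilon$, one can compute algebraic numbers $\varepsilon$-close to the supremum and to the infimum of $R$ over the consistent valuations of the region.*

For pMDPs with a fixed number of parameters, Corollary 2 is a fully polynomial approximation scheme. It also decides exactly, in polynomial time, whether the supremum equals $1$, even when it is not attained.

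### 5.3 Unrestricted Width

Call an MC an *$\eta$-implementation* if, at each reachable state, its probabilities are obtained by normalising weights that lie in the intervals and add up to a number in $[1-\eta,1+\eta]$. Its probabilities then lie in $[\ell_{st}/(1+\eta),\,u_{st}/(1-\eta)]$. An $\eta$-valid selection defines an $\eta$-implementation.

**Theorem 3.** *Given any pIMC of size $N$ with $k$ parameters, one can compute lists $\Sigma^+,\Sigma^-$ of selections in time $(1/\varepsilon)^{O(k)}N^{O(k^2)}$ with the following property. For every $v\in\mathrm{Cons}$ there are $\tau\in\Sigma^+$ and $\tau'\in\Sigma^-$, both $\varepsilon$-valid at $v$, such that*
$$\operatorname{odds}R^+(v)\le(1+\varepsilon)\operatorname{odds}R_\tau(v),\qquad \operatorname{odds}R_{\tau'}(v)\le(1+\varepsilon)\operatorname{odds}R^-(v).$$

These selections may outperform the true optima, since they need not respect the intervals exactly. They still give sound bounds on all true implementations. The next theorem shows what happens without this tolerance.

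**Theorem 4.** *The following hold even for pIMCs that are consistent at every point of $[0,1]^k$.*

- (a) *With one parameter and unrestricted out-degree, it is NP-hard to distinguish $\sup R^+=1$ from $\sup R^+\le2^{-n}$.*
- (b) *For all $k\ge1$ and $d\ge3$, there is a pIMC with $k$ parameters, out-degree at most $d$ and size $(kd)^{O(1)}$ with the following property. A list of corner selections that contains, for each $v$, a valid member within $1/2$ of $R^+(v)$ has at least $2^{k(d-2)}$ members.*
- (c) *There are one-parameter pIMCs of size $m^{O(1)}$ whose function $R^+$ cannot be approximated within $1/4$ on $[0,1]$ by the function $R^+$ of a one-parameter pIMC of size $N$ and width $w$, unless $wN=2^{\Omega(m)}$. In particular, a pMDP needs size $2^{\Omega(m)}$.*

The succinctness results of [2] compare sets of implementations. Part (c) instead compares reachability functions. The competing model may use any graph and any auxiliary states, and its size includes the bits of its coefficients.

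## 6 Conclusion and Future Work

For a fixed number of parameters and polynomial width, the solutions of pIMC synthesis have descriptions computable in polynomial time. They are exact for qualitative properties and have relative error $\varepsilon$ for quantitative ones. This covers pMDPs and pIMCs of logarithmic out-degree. For unrestricted width, one parameter already makes the problems NP-hard, while a small relative tolerance on the intervals restores polynomial time.

These are complexity bounds, and we have not implemented the algorithms. We do not claim that the exponent $O(k^2)$ or the dependence on $\varepsilon$ is optimal. A natural next step is to build the lists adaptively, refining a cell only when the selections found so far do not suffice on it.

## References

1. C. Baier, J.-P. Katoen. *Principles of Model Checking*. MIT Press, 2008.
2. A. Bart, B. Delahaye, D. Lime, É. Monfroy, C. Truchet. Reachability in parametric interval Markov chains using constraints. QEST 2017. arXiv:1706.00270.
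3. S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.
4. S. Basu, M.-F. Roy. Bounding the radii of balls meeting every connected component of semi-algebraic sets. *J. Symbolic Comput.* 45, 2010.
5. S. Chaiken. A combinatorial proof of the all minors matrix tree theorem. *SIAM J. Algebraic Discrete Methods* 3, 1982.
6. K. Chatterjee. Robustness of structurally equivalent concurrent parity games. FoSSaCS 2012.
7. T. Chen, T. Han, M. Kwiatkowska. On the complexity of model checking interval-valued discrete time Markov chains. *Inf. Process. Lett.* 113, 2013.
8. Z. Chi, Y. Liu, A. Turrini, L. Zhang, D. N. Jansen. PAC approximation and DIRECT optimization for parametric Markov models. arXiv:2608.02184, 2026.
9. V. Chonev. Reachability in augmented interval Markov chains. RP 2019. arXiv:1701.02996.
10. B. Delahaye. Consistency for parametric interval Markov chains. SynCoP 2015.
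11. B. Delahaye, D. Lime, L. Petrucci. Parameter synthesis for parametric interval Markov chains. VMCAI 2016.
12. M. Freidlin, A. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 1984.
13. L. Heck, T. Quatmann, J. Spel, J.-P. Katoen, S. Junges. Generalized parameter lifting: finer abstractions for parametric Markov chains. arXiv:2504.05965, 2025.
14. S. Helfrich, A. Herzel, S. Ruzika, C. Thielen. An approximation algorithm for a general class of multi-parametric optimization problems. *J. Comb. Optim.* 44, 2022.
15. L. Hutschenreiter, C. Baier, J. Klein. Parametric Markov chains: PCTL complexity and fraction-free Gaussian elimination. GandALF 2017.
16. R. Impagliazzo, R. Paturi. On the complexity of k-SAT. *J. Comput. Syst. Sci.* 62, 2001.
17. B. Jonsson, K. G. Larsen. Specification and refinement of probabilistic processes. LICS 1991.
18. S. Junges, J.-P. Katoen, G. A. Pérez, T. Winkler. The complexity of reachability in parametric Markov decision processes. *J. Comput. Syst. Sci.* 119, 2021.
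19. C. Papadimitriou, M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. FOCS 2000.
20. L. Petrucci, J. van de Pol. Parameter synthesis algorithms for parametric interval Markov chains. FORTE 2018.
21. T. Quatmann, C. Dehnert, N. Jansen, S. Junges, J.-P. Katoen. Parameter synthesis for Markov models: faster than ever. ATVA 2016.
22. K. Sen, M. Viswanathan, G. Agha. Model-checking Markov chains in the presence of uncertainties. TACAS 2006.
23. H. Siegelmann, E. Sontag. On the computational power of neural nets. *J. Comput. Syst. Sci.* 50, 1995.
24. E. Solan. Continuity of the value of competitive Markov decision processes. *J. Theoret. Probab.* 16, 2003.

## A Complements to Section 3

**Proof of Lemma 1.** For $X\subseteq S$, let $\Delta_s(X)$ be the polytope of distributions that respect the intervals of $s$ and are supported in $X$. Call $X$ *closed* if $\Delta_s(X)\ne\emptyset$ for all $s\in X$. Unions of closed sets are closed, so there is a largest closed set $X^*$. It is found by repeatedly deleting states whose polytope is empty.

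The reachable states of an implementation form a closed set. Thus $\varphi$ is consistent exactly when $s_0\in X^*$. On their reachable parts, the implementations are then the choices of one distribution in each $\Delta_s(X^*)$, $s\in X^*$.

These choices are the memoryless randomised schedulers of the finite MDP whose actions are the vertices of the polytopes. Both optimal reachability probabilities of a finite MDP are attained by memoryless deterministic schedulers [1, Sect. 10.6].

The polytope $\Delta_s(X^*)$ is a face of $\Delta_s(S)$. A vertex of $\Delta_s(S)$ has at most one coordinate strictly inside its interval, since mass could be shifted in both directions between two such coordinates. By linearity of $\varphi$, every choice of vertices is therefore given by a valid corner selection.

For rational $\varphi$, the optimal values on $X^*$ are computable in polynomial time [7]. To find a selection, examine the transitions one at a time. Shrink an interval to one of its endpoints whenever this keeps all the polytopes nonempty and preserves the optimum.

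Consider an optimal choice of vertices in the final IMC. Each transition that was not shrunk has its probability strictly inside its interval, since otherwise the attempt to shrink it would have succeeded. So each state has at most one such transition, and the chosen endpoints specify an optimal corner selection. ∎

**Proof of Lemma 2.** The support determines the set $E$ of Section 2, and $E\subseteq X$. If $s_0\in T$, take $(A,B)=(1,0)$. If $s_0\notin E\cup T$, take $(0,1)$.

Otherwise, the reachability probabilities $\nu_s$ solve
$$\Big(\sum_{t\in S}c_{st}\Big)\nu_s-\sum_{t\in E}c_{st}\nu_t=\sum_{t\in T}c_{st}\qquad(s\in E).$$
Up to positive row factors, the matrix is $I-C$, where $C$ is nonnegative with spectral radius below $1$. Its determinant $D$ is therefore positive. Cramer's rule gives $\nu_{s_0}=A/D$, and we put $B=D-A$.

The Leibniz expansion gives the bounds on degrees and coefficients. Interpolation on a grid of $N^{O(k)}$ integer points computes the determinants. ∎

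## B Complements to Section 4

### B.1 Sign Conditions

Let $F_1$ consist of the polynomials $Q$, $y_i$, $1-y_i$ and, for all $s,t\in S$ and $g\in G_s$,
$$L_{st},\quad U_{st},\quad U_{st}-L_{st},\quad Q-U_{st},\quad Q-g,\quad Q-g+L_{st}.$$
It has $wN^{O(1)}$ members, each of norm $2^{O(N)}$. Each $G_s$ can be built one transition at a time, because a set of partial sums is never larger than $G_s$.

Consider the exceptional entry $c_{st}$ in a row of a corner selection. For suitable $g,g'\in G_s$, we have $c_{st}-L_{st}=Q-g$ and $c_{st}-U_{st}=Q-g'$. Consequently:

**(S)** *Every entry of a corner selection belongs to $F_1$. Its validity and its support at a pseudo-valuation depend only on the signs of $F_1$.*

We also use the following observation.

**(L)** *Let $F$ contain $Q$ and consist of rational polynomials of degree at most $3N$. Given a sign condition on $F$ realised by a valuation, one can compute a rational pseudo-valuation with the same signs, in time polynomial in $N^k$ and the encoding length of $F$.*

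Indeed, the requirements are linear equations and strict linear inequalities in the values of $\varphi$ on the monomials. The valuation is a real solution, so linear programming finds a rational one.

**Proof of Proposition 1.** Whether $R_\sigma$ equals $0$ or $1$ depends only on the support of $\sigma$. By (S) and Lemma 1, each property in the proposition therefore depends only on the signs of $F_1$.

List the realisable sign conditions by Fact 1(a). The signs of $Q$, $y_i$ and $1-y_i$ identify those realised by valuations. For each of these, apply (L) and decide the property by Lemma 1. Output the disjunction of the accepted sign conditions. ∎

### B.2 Reading the Digits of a Parameter

**Proof of Lemma 3.** Define $\beta=\operatorname{dec}(p)$ digit by digit. Put $z_j=p-\sum_{i<j}2\beta_i3^{-i}$, and let $\beta_j=1$ exactly when $z_j\ge\frac32\,3^{-j}$. Call a literal true or false according to $\beta$.

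The *capacity* of a literal state is the sum of the upper endpoints of its transitions to $a$, $a'$ and true literals. Since $\sum_{i<j}2\cdot3^{-i}=1-3\cdot3^{-j}$,
$$\operatorname{cap}(x_j)=1+z_j-2\cdot3^{-j},\qquad \operatorname{cap}(\neg x_j)=1-z_j+3^{-j}.$$
With $\delta=3^{-m}/2$, the definition of $\beta_j$ gives
$$\operatorname{cap}(x)\le1-\delta\quad\text{for every false literal }x.\tag{1}$$

Suppose $p$ is consistent. By (1), a reachable false literal moves with positive probability to a false literal of smaller index. By descent, no false literal is reachable. Every clause state is reachable, so every clause contains a true literal.

Now let $p=p_\gamma$ for some $\gamma\in\{0,1\}^m$. By induction on $j$, we have $z_j\ge2\cdot3^{-j}$ if $\gamma_j=1$, and $z_j<3^{-j}$ if $\gamma_j=0$. Hence $\operatorname{dec}(p)=\gamma$, and every true literal has capacity at least $1$. Each true literal can thus distribute its mass among $a$, $a'$ and true literals. If $\gamma$ satisfies $\psi$, sending each clause to a true literal completes an implementation. ∎

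**Several parameters.** For a formula on $km$ variables, use one copy of the literal states for each of $k$ parameters, and decode each parameter separately. Lemma 3 and (1) hold with the same proofs.

**Proof of Theorem 1.** (a) By Lemma 3, $\mathcal P_\psi$ has a consistent valuation exactly when $\psi$ is satisfiable. Every implementation reaches $T=\{a,a'\}$ with probability $1$, so all three problems are NP-hard.

For membership in NP, Lemma 1 lets us guess a corner selection and its support. By Lemma 2, being a valuation, validity with that support and the reachability requirement together form a polynomial-size system in $k$ variables. Fact 1(a) decides it in polynomial time.

(b) Given a 3-CNF with $m'$ variables, use $k$ parameters and $m=\lceil m'/k\rceil$, which we may assume is at least $2$. The size is polynomial in $m'$. The out-degree is $d=m+1$, so $kd\le m'+2k$. For small enough $c$, an algorithm as in the statement would contradict ETH.

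(c) Let $\psi$ be the single clause $x_m$. In increasing order, the $2^m$ points $p_\beta$ are alternately inconsistent and consistent. A formula in $p$ has constant truth value on every interval that contains no root of its nonzero polynomials. The sum of their degrees is therefore at least $(2^m-1)/2$. ∎

## C Complements to Section 5

Put $h=\varepsilon/(10n)$ and $\rho=1+h$. Then $1/h$ is an integer and $\rho^{4n}\le e^{0.4\varepsilon}\le1+\varepsilon$.

### C.1 Tame Valuations

Let $F$ be a finite set of integer polynomials of degree at most $3N$, containing $Q$ and all $y_i$ and $1-y_i$. Two pseudo-valuations are *near* if they give the same signs to $F$ and their positive values on $F$ differ by a factor of at most $\rho$. A valuation $v$ is *$K$-tame* if every positive value $f(v)$, $f\in F$, lies in $[2^{-K},2^K]$.

**Lemma 4.** *Let $\varphi,\varphi'$ be near. Let $\sigma$ have its entries in $F$, and suppose that at $\varphi$ they are nonnegative with positive row sums. Then $\operatorname{odds}R_\sigma(\varphi)\le\rho^{2n}\operatorname{odds}R_\sigma(\varphi')$.*

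*Proof.* The two MCs have the same graph, and hence the same set $E$. If $s_0\notin E$, their reachability probabilities are equal. Otherwise the odds are $A/B$ by Fact 2. Both $A$ and $B$ are sums of products of at most $n$ entries, so each changes by a factor of at most $\rho^n$. ∎

**Lemma 5.** *Suppose the coefficients of $F$ have at most $K$ bits. In time $(|F|KN/\varepsilon)^{O(k)}$ one can compute a list of rational pseudo-valuations such that every $K$-tame valuation is near one of them.*

*Proof.* Let
$$\Gamma=\{2^j(1+ih): i,j\in\mathbb Z,\ -K\le j\le K,\ 0\le i<1/h\}.$$
It contains $2^{-K}$ and $2^K$, and its consecutive members have ratio at most $\rho$. By Fact 1(a), list the sign conditions on $F\cup\{f-\gamma:f\in F,\gamma\in\Gamma\}$ that are realised by valuations. Apply (L) to each.

Let $v$ be $K$-tame, and let $\varphi$ be computed from its sign condition. For each $f\in F$ with $f(v)>0$, the numbers $f(v)$ and $\varphi(f)$ are equal or lie between the same two consecutive members of $\Gamma$. So $v$ and $\varphi$ are near. ∎

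**Lemma 6.** *Let $H\supseteq F$ consist of at most $2^b$ integer polynomials, of degree at most $D\ge2$ and norm at most $2^b$. There is $K=bD^{O(k)}$, with $K>b$ and depending only on $b,D,k$, such that every valuation gives $H$ the same signs as some $K$-tame valuation.*

*Proof.* Let $v$ be a valuation, and introduce a variable $z$. Require that $H$ have the same signs as at $v$, and that $zf-1>0$ for every $f\in F$ with $f(v)>0$. This sign condition in $k+1$ variables is realised at $(v,z)$ for large $z$. By Fact 1(b), it is realised at a point $(v',z')$ with $|z'|\le2^K$, for some $K=bD^{O(k)}$, which we take larger than $b$.

The signs of $Q$, $y_i$ and $1-y_i$ make $v'$ a valuation. Every $f\in F$ that is positive at $v'$ satisfies $f(v')>1/z'\ge2^{-K}$. It also satisfies $f(v')\le2^b$, because $v'\in[0,1]^k$. ∎

The algorithms below need only the number $K$. They never compute $H$.

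### C.2 Small Width

**Proof of Theorem 2.** Take $F=F_1$. Lemma 2 gives a pair $(A,B)$ for each corner selection and each support, and there are $2^{O(N^2)}$ such pairs. Let $H$ consist of $F$ and, for any two pairs, the *comparison polynomial*
$$\varepsilon^{-1}\big((1+\varepsilon)A'B-AB'\big).$$
Where the two selections are valid with these supports, this polynomial is nonnegative exactly when the odds of the first are at most $1+\varepsilon$ times the odds of the second. This includes the cases of zero and infinite odds. Lemma 6 applies with $K=N^{O(k)}\log(1/\varepsilon)$.

*Algorithm.* Compute the list of Lemma 5. For each consistent $\varphi$ in it, use Lemma 1 to add a maximising corner selection to $\Sigma^+$ and a minimising one to $\Sigma^-$. The time is
$$(|F_1|KN/\varepsilon)^{O(k)}=(w/\varepsilon)^{O(k)}N^{O(k^2)}.$$

*Correctness.* Let $v\in\mathrm{Cons}$, and let $\sigma$ be a valid corner selection attaining $R^+(v)$. Let $v'$ be a $K$-tame valuation that gives $H$ the same signs as $v$. Let $\varphi$ be a listed pseudo-valuation near $v'$.

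By (S), $\sigma$ is valid at $v'$ and at $\varphi$. So $\varphi$ is consistent, and $\Sigma^+$ contains a selection $\tau$ that is optimal at $\varphi$. By (S) again, $\tau$ is valid at $v'$ and at $v$. Lemma 4 and the optimality of $\tau$ give
$$\operatorname{odds}R_\sigma(v')\le\rho^{2n}\operatorname{odds}R_\sigma(\varphi)\le\rho^{2n}\operatorname{odds}R_\tau(\varphi)\le\rho^{4n}\operatorname{odds}R_\tau(v').\tag{2}$$

Thus the comparison polynomial of $\sigma$ and $\tau$ is nonnegative at $v'$. It has the same sign at $v$, where the supports are also the same. Hence $\operatorname{odds}R^+(v)\le(1+\varepsilon)\operatorname{odds}R_\tau(v)$. Validity gives $R_\tau(v)\le R^+(v)$, so the two numbers are $\varepsilon$-close.

For $R^-$, take minimising selections and exchange $\sigma$ and $\tau$ in (2). ∎

**Proof of Corollary 1.** Consider a sign condition on $F_1$ realised by consistent valuations. It determines the valid members of $\Sigma^\pm$ and their supports, and hence their pairs $(A,B)$. For $R=R^+$, define on this sign condition
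$$\underline R=\max\frac{A}{A+B},\qquad\overline R=\max\frac{(1+\varepsilon)A}{(1+\varepsilon)A+B},$$
with maxima over the valid members of $\Sigma^+$. For $R=R^-$, use the valid members of $\Sigma^-$ and define
$$\underline R=\min\frac{A}{A+(1+\varepsilon)B},\qquad\overline R=\min\frac{A}{A+B}.$$
By Theorem 2, $\underline R\le R\le\overline R$ on $\mathrm{Cons}$. The two bounds are $\varepsilon$-close by construction.

Let $\mathrm{In}(\lambda)$ consist of the consistent valuations at which both bounds satisfy the comparison with $\lambda$. Let $\mathrm{Out}(\lambda)$ consist of those at which at least one does. All denominators are positive, so both sets are defined by formulas within the size bound.

If $v\in\mathrm{Out}(\lambda)\setminus\mathrm{In}(\lambda)$, then $\lambda$ and $R(v)$ both lie in $[\underline R(v),\overline R(v)]$, so they are $\varepsilon$-close. This interval has length at most $\varepsilon/4$, and Fubini's theorem gives the bound on the volume. ∎

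**Proof of Corollary 2.** The odds map is an increasing homeomorphism from $[0,1]$ to $[0,\infty]$. The suprema of $\underline R$ and $R$ over the region are therefore $\varepsilon$-close, and so are their infima.

The graph of $\underline R$ over the consistent part of the region has a formula of polynomial size. Eliminating $v$ by Fact 1(c) describes the range of $\underline R$ by a formula in one variable. Root isolation then gives its supremum and infimum. ∎

### C.3 Unrestricted Width

Multiply $Q$ and all $L_{st},U_{st}$ by the integer $1/h$. Then the set
$$C_{st}=\{L_{st},U_{st}\}\cup\{jhQ:j=0,1,\dots,1/h\}$$
consists of integer polynomials. A selection is *rounded* if $c_{st}\in C_{st}$ for all its entries. Put $\eta=nh=\varepsilon/10$.

**Lemma 7.** *Let $\theta+\eta<1$. From a $\theta$-implementation at $\varphi$ one obtains a rounded selection that is $(\theta+\eta)$-valid at $\varphi$ and whose reachability probability is at least as large. The same holds with "at most as large". For rational data, this takes polynomial time.*

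*Proof.* Let $X$ be the set of reachable states, let $x_{st}$ be the weights, and let $\nu_s$ be the probability of reaching $T$ from $s$. The *permitted values* for $x_{st}$ are the endpoints of its interval and the multiples of $h$ inside it.

Round $x_{st}$ up to the nearest permitted value if $\nu_t\ge\nu_s$, and down otherwise. A weight that is already permitted is unchanged. In particular, zero weights stay zero. Each row sum changes by at most $nh=\eta$, so the result is a rounded selection that is $(\theta+\eta)$-valid.

For $s\in X\setminus T$, the old weights satisfy
$$\sum_tx_{st}(\nu_t-\nu_s)=0.\tag{3}$$
Rounding can only increase this sum. Hence $\nu$ is a bounded submartingale for the new chain stopped at $T$.

Let $Z\subseteq X$ be a bottom strongly connected component of the new chain that is disjoint from $T$. By the maximum principle, $\nu$ is constant on $Z$. Every transition deleted by rounding leads to a strictly smaller value of $\nu$. So (3) shows that no transition from $Z$ was deleted. Thus $Z$ was closed in the old chain too, and $\nu=0$ on $Z$.

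The new chain almost surely reaches $T$ or such a component. The submartingale inequality therefore shows that it reaches $T$ with probability at least $\nu_{s_0}$.

For the second claim, reverse the directions of rounding. The sum in (3) can then only decrease. So $\nu$ is a nonnegative supermartingale equal to $1$ on $T$, and the new reachability probability is at most $\nu_{s_0}$. ∎

Optimal $\theta$-implementations at a rational $\varphi$ can be computed in polynomial time, as follows. Halve all intervals, leaving empty ones empty. Give each state $s$ a transition $[\frac{1-\theta}2,\frac{1+\theta}2]$ to a new non-target state, which returns to $s$ with probability $1$. Doubling the probabilities of the original transitions turns the implementations of this IMC into the weights of the $\theta$-implementations. The detours do not affect reachability, so Lemma 1 applies.

**Proof of Theorem 3.** Let $F$ consist of $Q$, the $y_i$, the $1-y_i$, and all differences of two members of a set $C_{st}$. Then $|F|=(N/\varepsilon)^{O(1)}$. Since $0,Q\in C_{st}$, the set $F$ contains all entries of rounded selections. Its signs determine their supports and conditions 1 and 2 of Definition 3.

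Let $H$ consist of $F$, the comparison polynomials of all rounded selections with all supports, and the polynomials
$$\sum_tc_{st}-(1\pm\eta)Q,\qquad\sum_tc_{st}-(1\pm\varepsilon)Q$$
for all rows of rounded selections. The logarithms of $|H|$ and of the norms are at most $N^{O(1)}\log(1/\varepsilon)$. So Lemma 6 again gives $K=N^{O(k)}\log(1/\varepsilon)$.

*Algorithm.* For each $\varphi$ listed by Lemma 5, compute a maximising $4\eta$-implementation, if one exists. Round it by Lemma 7, without decreasing its reachability probability, and add the result to $\Sigma^+$. Build $\Sigma^-$ symmetrically. The time is $(1/\varepsilon)^{O(k)}N^{O(k^2)}$.

*Correctness.* Let $v\in\mathrm{Cons}$. Lemma 7 with $\theta=0$ gives a rounded selection $\sigma$ that is $\eta$-valid at $v$ and has $R_\sigma(v)\ge R^+(v)$. Choose $v'$ and $\varphi$ as in the proof of Theorem 2. The signs of $H$ show that $\sigma$ is $\eta$-valid at $v'$.

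Between $v'$ and $\varphi$, each ratio $\sum_tc_{st}/Q$ changes by a factor of at most $\rho^2\le(1+\eta)^2$. As $\eta\le1/20$, the selection $\sigma$ is $4\eta$-valid at $\varphi$. So $\Sigma^+$ contains a selection $\tau$ that is $5\eta$-valid at $\varphi$ and has $R_\tau(\varphi)\ge R_\sigma(\varphi)$. Since
$$(1+5\eta)(1+\eta)^2\le1+10\eta,\qquad(1-5\eta)(1+\eta)^{-2}\ge1-10\eta,$$
the selection $\tau$ is $\varepsilon$-valid at $v'$.

The inequalities (2) hold as before. The signs of $H$ transfer both the $\varepsilon$-validity of $\tau$ and the comparison from $v'$ to $v$. Hence
$$\operatorname{odds}R^+(v)\le\operatorname{odds}R_\sigma(v)\le(1+\varepsilon)\operatorname{odds}R_\tau(v).$$
The proof for $R^-$ is symmetric. ∎

### C.4 Lower Bounds

Modify $\mathcal P_\psi$, with one or several parameters, into $\mathcal P'_\psi$ as follows. Add an absorbing sink $\bot$ and an absorbing target $\top$. Give every literal state a $[0,1]$ transition to $\bot$. Let $a$ and $a'$ move to $\top$ with probability $\zeta=2^{-n}\delta^m/r$, and to $s_0$ otherwise. Here $n$ is the new number of states and $\delta=3^{-m}/2$. Every valuation is now consistent, and the size is still polynomial.

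**Lemma 8.** *If $\beta$ satisfies $\psi$, then $R^+(p_\beta)=1$. If, in an implementation at $v$, some clause state moves only to literals that are false under $\operatorname{dec}(v)$, then $\mathbb P(\Diamond\top)\le2^{-n}$.*

*Proof.* A *round* runs from $s_0$ to one of $a,a',\bot$. With the choices made in Lemma 3, no round ends in $\bot$. So $\top$ is reached almost surely, which proves the first claim.

For the second, (1) shows that a reachable false literal moves with probability at least $\delta$ to $\bot$ or to a false literal of smaller index. By induction, from a false literal of index $j$ the round ends in $\bot$ with probability at least $\delta^j$.

Each round visits the given clause with probability $1/r$, so it ends in $\bot$ with some probability $e\ge\delta^m/r$. Therefore
$$\mathbb P(\Diamond\top)=\frac{(1-e)\zeta}{(1-e)\zeta+e}\le\frac\zeta e\le2^{-n}.\qquad∎$$

**Proof of Theorem 4.** (a) If $\psi$ is satisfiable, Lemma 8 gives $\sup R^+=1$. Otherwise $\operatorname{dec}(p)$ falsifies a clause for every $p$, and $\sup R^+\le2^{-n}$.

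(b) Take $k$ parameters and $m=d-2$. Let $\psi$ consist of the clauses $x\vee\neg x$ for all $km$ variables. The out-degree of $\mathcal P'_\psi$ is at most $d$, and $R^+(p_\beta)=1$ for all $\beta\in\{0,1\}^{km}$.

At a clause state, all entries of a corner selection are integer multiples of $Q$. A valid corner selection therefore sends each clause to a single literal, which does not depend on the valuation. If its reachability probability at $p_\beta$ is at least $1/2$, Lemma 8 shows that all these literals are true under $\beta$. The selection thus determines $\beta$, and $2^{km}$ selections are needed.

(c) Take one parameter and the single clause $x_m$. Along the points $p_\beta$ in increasing order, the function $R^+$ of $\mathcal P'_\psi$ is alternately at most $1/8$ and equal to $1$. A function within $1/4$ of it is alternately at most $3/8$ and at least $3/4$.

Suppose this function is the $R^+$ of a one-parameter pIMC of size $N$ and width $w$. Apply Corollary 1 with $\varepsilon=1/2$ and the requirement $R^+\ge1/2$. The formula for $\mathrm{In}(1/2)$ has size $(wN)^{O(1)}$, and it is alternately false and true at the $2^m$ points. Counting roots as in Theorem 1(c) gives $wN=2^{\Omega(m)}$. For pMDPs, $w\le n+1$, which gives the last claim. ∎
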